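# When Are Multiplier Processes Needed? Sublinear Penalties in Nonconvex Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a closed convex process acting as a Lagrange multiplier can be replaced by a single-valued sublinear penalty. For real objectives, García-Castaño and Melguizo-Padial identified their multiplier processes with sublinear functions. For objectives in an ordered Banach space, the answer depends on the ordering cone and on the size of the constraint space.

The replacement is always possible for finite-dimensional constraint spaces if and only if the cone is generating. It is always possible for separable ones if and only if every bounded sequence is majorized by a bounded increasing sequence. It is always possible for arbitrary ones if and only if the cone is solid. Whenever the relevant condition fails, some program with linear data on a closed set has a multiplier process but no exact convex penalty.

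For finitely many constraints, the replacement can be made with uniform control of the norm exactly when the dual cone has a bounded base. With $n$ objectives and the Euclidean norm, the worst-case loss lies between $\sqrt n/2$ and $(\sqrt n+1)/2$.

As an application, we show that for $L^p$-valued objectives, $1\le p<\infty$, processes are indispensable unless the constraint space satisfies Grothendieck's theorem. In particular, they are indispensable when both spaces are $\ell^2$.

## 1. Introduction

A constraint is classically moved into the objective in one of two ways. For convex programs one adds a linear function of the constraint value, and for nonconvex programs one adds a multiple of its norm. Both terms are single-valued and sublinear.

García-Castaño and Melguizo-Padial [7] use a set-valued term, namely a closed convex process $\Delta:Z\rightrightarrows Y$ from the constraint space to the objective space. When $Y=\mathbb R$, their multipliers turn out to be the epigraphs of sublinear functions [7, Proposition 3.11]. Sublinear maps make sense with values in any ordered space, so the following question arises: *can a multiplier process certify the optimality of a point that no sublinear penalty certifies?*

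In this paper we show that it can, and we characterize the ordering cones for which this happens.

### 1.1 Motivation and main contributions

The question matters because it decides whether processes enlarge the class of programs that have a multiplier. We consider four forms of it, each of which characterizes a property of the ordering cone $Y_+$.

| Multiplier processes can always be replaced by sublinear penalties | if and only if |
|---|---|
| for finite-dimensional $Z$ | $Y_+$ is generating |
| for finite-dimensional $Z$, with a uniform norm bound | the dual cone $Y_+^*$ has a bounded base |
| for separable $Z$ | bounded sequences have bounded increasing majorants |
| for every Banach space $Z$ | $Y_+$ is solid |

Each condition is strictly stronger than the one above it. The first equivalence is elementary, as is the sufficiency of solidity. The main work lies in the necessity of the last three conditions and in the construction of penalties for non-solid cones.

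We also compute the loss in norm within a factor of $2$ for every Banach lattice. For infinite-dimensional $Y=L^p(\mu)$, we decide the question for every constraint space with an unconditional basis.

### 1.2 Structure of the paper

Section 2 fixes the notation. Section 3 reduces the question to a selection problem, by constructing a program whose convex multipliers are exactly the convex selections of a given process (Proposition 3.4). Section 4 contains the main characterization (Theorem 4.1), and Section 5 its quantitative counterpart (Theorem 5.1). Section 6 treats $L^p$-valued programs (Theorem 6.1).

### 1.3 Relation to prior work

The closest result is the scalar correspondence in [7]. The existence theorem [7, Theorem 4.9] produces processes whose graphs have nonempty core. For generating cones, these can always be replaced by a norm penalty (Remark 3.6). Exact penalties for vector programs, given by a scalar function times a fixed vector, are studied by Huang, Teo and Yang [8] and by Ye [15]; see Cheng and Mao [4] for cones with empty interior.

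Every closed convex process with full domain between Banach spaces has a continuous positively homogeneous selection, by a theorem of de Jeu and Messerschmidt [5, Theorem 1.3]. The issue here is therefore subadditivity. Motyl [11] obtains order-convex selections under a separation hypothesis on the multifunction, and Rutsky [14] studies linear selections. We are not aware of an earlier description of the cones for which all processes admit sublinear selections.

Several tools are borrowed. The duality between directed unit balls and bounded dual bases is classical; see Asimow [2]. Our transfinite construction adapts the disjoint-sets argument behind the lemmas of Phillips and Rosenthal [13]. The splitting of Rademacher sums in Section 6 is modelled on the proof of Grothendieck's inequality in [6, Chapter 1].

## 2. Preliminaries and Notation

Throughout, $Y$ and $Z$ are real Banach spaces with closed unit balls $B_Y$ and $B_Z$, and "bounded" means norm bounded. The space $Y$ is ordered by a closed, convex, pointed cone $Y_+\ne\{0\}$ with dual cone $Y_+^*$. Thus $y\ge0$ if and only if $a(y)\ge0$ for all $a\in Y_+^*$.

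The cone is *solid* if it has an interior point, and *generating* if $Y=Y_+-Y_+$. In the latter case there is $\lambda>0$ such that
$$
\text{for each } y\in B_Y \text{ there is } y'\in Y_+ \text{ with } y'\ge y \text{ and } \|y'\|\le\lambda ;\tag{1}
$$
see [1] or [5, Theorem 1.1].

We write $P(Z,Y)$ for the set of maps $\Delta:Z\rightrightarrows Y$ with nonempty values whose graph is a closed convex cone. Such a process satisfies $\Delta(z)+\Delta(z')\subset\Delta(z+z')$. Its norm
$$\|\Delta\|:=\sup_{z\in B_Z}\operatorname{dist}(0,\Delta(z))$$
is finite [3, Theorem 2.2.6]. We call $\Delta$ *even* if $\Delta(-z)=\Delta(z)$ for all $z$, and *compatible* if
$$Y_+\subset\Delta(0),\qquad \Delta(0)\cap(-Y_+)=\{0\}.$$
Compatibility is condition (b) in [7, Assumption 1].

Convexity and subadditivity of a map $\varphi:Z\to Y$ refer to the order of $Y$. A *convex penalty* is a convex map with $\varphi(0)=0$ that is bounded near the origin. A *sublinear penalty* is a continuous, positively homogeneous, subadditive map, and we set $\|\varphi\|:=\sup_{z\in B_Z}\|\varphi(z)\|$. Every sublinear penalty is a convex penalty.

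**Definition 2.1.** The cone $Y_+$ has the *monotone majorant property* if for every bounded sequence $(y_k)$ in $Y$ there is a bounded sequence $u_1\le u_2\le\cdots$ with $u_k\ge y_k$ for all $k$.

Applying this to the sequence $0,y,y,\dots$ shows that such a cone is generating.

We shall use a standard averaging argument. Here and below, $\mathbb E$ denotes the mean over independent uniform signs $\varepsilon_i=\pm1$.

**Lemma 2.2.** *Let $\chi$ be an even convex map from a vector space into $Y$, with $\chi(0)=0$. Then $\chi\ge0$, and*
$$\tfrac12\big(\chi(w+w')+\chi(w-w')\big)\ \text{ majorizes both }\chi(w)\text{ and }\chi(w').\tag{2}$$
*Consequently, for any vectors $w_1,w_2,\dots$, the sequence $u_k:=\mathbb E\,\chi(\sum_{i\le k}\varepsilon_iw_i)$ is increasing, and $u_k\ge\chi(w_i)$ for $i\le k$.*

*Proof.* The origin is the midpoint of $\pm w$, the vector $w$ is the midpoint of $w\pm w'$, and $w'$ is the midpoint of $w'\pm w$. This gives the first two assertions. For the last one, apply (2) to the final summand and average over the other signs. ∎

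## 3. The Optimization Problem and Its Reduction to a Selection Problem

In this section we formulate the question precisely and translate it into a statement about processes alone. Given a set $\Omega$ and maps $F:\Omega\rightrightarrows Y$ and $G:\Omega\rightrightarrows Z$, consider the programs
$$\text{Minimize } F(x)\quad\text{subject to } x\in\Omega,\ z\in G(x),\tag{$P(z)$}$$
with value map $V:=F\circ G^{-1}$. A point $y_0$ is *nondominated* for $(P(0))$ if $V(0)\cap(y_0-Y_+)\subset\{y_0\}$, and *minimal* if also $y_0\in V(0)$. As in [7], $V$ is *Lipschitzian at $0$* if there is $L$ with $V(z)\subset V(0)+L\|z\|B_Y$ for all $z$.

**Definition 3.1.** Let $\Lambda$ be an element of $P(Z,Y)$ or a convex penalty. We call $\Lambda$ a *multiplier* at $y_0$ if $y_0$ is nondominated for the minimization of $F(x)+\Lambda(G(x))$ over $\Omega$; that is, if
$$\big(V(z)+\Lambda(z)\big)\cap(y_0-Y_+)\subset\{y_0\}\qquad\text{for all } z\in Z.$$

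For processes, this is [7, Definition 3.3].

**Definition 3.2.** The pair $(Z,Y)$ is *reducible* if every program that has a multiplier in $P(Z,Y)$ at a nondominated point also has a convex penalty as a multiplier at that point.

Allowing all convex penalties strengthens our negative results. Our positive results produce sublinear penalties, by means of the next lemma.

**Lemma 3.3.** *Let $\Delta\in P(Z,Y)$ be a multiplier at $y_0$, and let $\varphi$ be a convex penalty such that*
$$\varphi(z)\in\Delta(z)+Y_+\qquad\text{for all } z\in Z.\tag{3}$$
*Then $\varphi$ is a multiplier at $y_0$.*

*Proof.* Let $v\in V(z)$ satisfy $v+\varphi(z)\le y_0$. Choose $d\in\Delta(z)$ with $d\le\varphi(z)$. Then $v+d\le y_0$, so $y_0=v+d\le v+\varphi(z)\le y_0$. ∎

The following construction shows that (3) cannot be relaxed.

**Proposition 3.4.** *Let $\Delta\in P(Z,Y)$ be compatible. There is a program, with $\Omega$ closed in a Banach space and with $F$ and $G$ restrictions of continuous linear maps, such that:*

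1. *$V$ has nonempty values and is Lipschitzian at $0$;*
2. *$0$ is a minimal point of $(P(0))$, and $\Delta$ is a multiplier at $0$;*
3. *a convex penalty $\varphi$ is a multiplier at $0$ if and only if $\varphi(z)\in\Delta(z)$ for all $z$.*

*Proof.* Give $X:=Z\times Y$ the sum norm, let $K:=\operatorname{Gph}\Delta$, and set
$$\Omega_1:=\{x\in X:\operatorname{dist}(x,K)\ge\|x\|^2\},\qquad \Omega:=\Omega_1\cup(-K),$$
$$F(z,y):=-y,\qquad G(z,y):=z.$$

(1) Since $-K\subset\Omega$, we have $V(z)\supset\Delta(-z)\ne\varnothing$. Fix $N>\|\Delta\|$ and $x=(z,y)\in\Omega$. Choose $w\in\Delta(z)$ with $\|w\|\le N\|z\|$, and put $x':=x-(z,w)$. Then $G(x')=0$ and $\|x-x'\|\le(1+N)\|z\|$.

If $x\in-K$, then $x'\in-K\subset\Omega$. If $x\in\Omega_1$, the inclusion $(z,w)+K\subset K$ gives
$$\operatorname{dist}(x',K)\ge\operatorname{dist}(x,K)\ge\|x\|^2.$$
Hence $x'\in\Omega_1$ when $\|x'\|\le\|x\|$. Otherwise, let $\theta:=\|x\|^2/\|x'\|^2$. Then $\operatorname{dist}(\theta x',K)\ge\theta\|x\|^2=\|\theta x'\|^2$, so $\theta x'\in\Omega_1$. Moreover,
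$$\|x'-\theta x'\|=\frac{\|x'\|^2-\|x\|^2}{\|x'\|}\le2\|x'-x\|.$$
In all cases, a feasible point of $(P(0))$ lies within $3(1+N)\|z\|$ of $x$. Thus $V$ is Lipschitzian at $0$.

(2) Let $x=(z,y)\in\Omega$ and $d\in\Delta(z)$ satisfy $d-y\le0$. Then $y\in\Delta(z)+Y_+\subset\Delta(z)$, so $x\in K$. Since $\Omega_1\cap K=\{0\}$, it follows that $x\in-K$. Therefore
$$d-y\in\Delta(z)+\Delta(-z)\subset\Delta(0),$$
and compatibility yields $d-y=0$. So $\Delta$ is a multiplier at $0$. Taking $z=0$ and $d=0$ shows that $0\in V(0)$ is minimal.

(3) Sufficiency follows from Lemma 3.3. Suppose that $\varphi(z)\notin\Delta(z)$ for some $z$. As $K$ is closed, there is $c\in Y_+\setminus\{0\}$ with $x:=(z,\varphi(z)+c)\notin K$. For small $t\in(0,1)$ we have $tx\in\Omega_1$. By convexity,
$$F(tx)+\varphi(G(tx))=-t\varphi(z)-tc+\varphi(tz)\le-tc.$$
Hence $\varphi$ is not a multiplier at $0$. ∎

**Corollary 3.5.** *Let $(Z,Y)$ be reducible, and let $\Delta\in P(Z,Y)$ be even and compatible. Then $\Delta$ has an even convex selection $\psi$ that vanishes at $0$ and is bounded on $B_Z$.*

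*Proof.* By Proposition 3.4, some convex penalty $\varphi$ is a selection of $\Delta$. If $\varphi$ is bounded on $rB_Z$, take $\psi(z):=(\varphi(rz)+\varphi(-rz))/(2r)$. ∎

**Remark 3.6.** Suppose that $Y_+$ is generating and that $\operatorname{Gph}\Delta$ has nonempty core. By Baire's theorem, the graph has an interior point. Adding a suitable element of the graph, we obtain an interior point of the form $(0,e)$. Thus $\|z\|e/r\in\Delta(z)$ for some $r>0$ and all $z$. For any $u\in Y_+$ with $u\ge e/r$, the penalty $\|z\|u$ satisfies (3). Counterexamples with generating cones must therefore involve graphs with empty core.

The next example shows the basic obstruction.

**Example 3.7.** Let $Z=\ell^4$ and $Y=\ell^2$, the latter indexed by $i\ge0$ and ordered coordinatewise. Define
$$\Delta(z):=\{y\ge0:\ |z_i|\le\sqrt{y_0y_i}\ \text{ for all } i\ge1\}.$$
The graph is a closed convex cone, and $(1,z_1^2,z_2^2,\dots)\in\Delta(z)$. The process is even and compatible.

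Suppose that $\psi=(\psi_i)_{i\ge0}$ is a selection as in Corollary 3.5, bounded by $C$ on $B_Z$. Let $s=n^{-1/4}$. Convexity gives $\psi_0(se_i)\le Cs$, and so $\psi_i(se_i)\ge s/C$. The vectors $\sum_{i\le n}\varepsilon_ise_i$ have norm one. By Lemma 2.2, the mean of their images has $n$ coordinates at least $s/C$. Hence $C\ge n^{1/4}/C$ for all $n$, which is impossible. Thus $(\ell^4,\ell^2)$ is not reducible.

## 4. Characterization of Reducibility through the Ordering Cone

We now state the main result.

**Theorem 4.1.** *The following equivalences hold.*

1. *$(Z,Y)$ is reducible for every finite-dimensional $Z$ if and only if $Y_+$ is generating.*
2. *$(Z,Y)$ is reducible for every separable $Z$ if and only if $Y_+$ has the monotone majorant property.*
3. *$(Z,Y)$ is reducible for every $Z$ if and only if $Y_+$ is solid.*

*In each case, if the condition on $Y_+$ holds, the new multiplier can be taken to be a sublinear penalty depending only on the process. If the condition fails, a counterexample can be chosen among the programs of Proposition 3.4.*

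The proof rests on three auxiliary results. The first constructs a penalty from the distances to finite-dimensional subspaces.

**Proposition 4.2.** *Let $Z$ be separable, and let $Y_+$ have the monotone majorant property. For every $\Delta\in P(Z,Y)$ there is a sublinear penalty satisfying (3).*

*Proof.* Choose finite-dimensional subspaces $\{0\}=Z_0\subset Z_1\subset\cdots$ with dense union. For $k\ge1$, take a finite set $S_k\subset2B_{Z_k}$ whose convex hull contains $B_{Z_k}$. Fix $M>2\|\Delta\|$. For each $s\in\bigcup_kS_k$, choose $d_s\in\Delta(s)$ with $\|d_s\|\le M$.

List $0$ and all the $d_s$ in one sequence. Applying Definition 2.1 and passing to a subsequence, we obtain
$$0=:u_0\le u_1\le u_2\le\cdots,\qquad \|u_k\|\le R,\qquad u_k\ge d_s\quad(s\in S_k).$$
Convex combinations and homogeneity then show that
$$\text{each } z\in Z_k \text{ admits } d\in\Delta(z) \text{ with } \|d\|\le M\|z\| \text{ and } d\le\|z\|u_k.\tag{4}$$

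Let $\rho_k(z):=\operatorname{dist}(z,Z_k)$. These seminorms decrease pointwise to zero. Define
$$\varphi(z):=\sum_{k\ge1}\rho_{k-1}(z)\,(u_k-u_{k-1}).$$
Summation by parts gives
$$\sum_{k=m+1}^n\rho_{k-1}(u_k-u_{k-1})=-\rho_mu_m+\sum_{k=m+1}^{n-1}(\rho_{k-1}-\rho_k)u_k+\rho_{n-1}u_n,$$
whose value at $z$ has norm at most $2R\rho_m(z)$. Hence the series converges. Its partial sums are continuous, so for every $m$,
$$\limsup_{z'\to z}\|\varphi(z')-\varphi(z)\|\le4R\rho_m(z).$$
Thus $\varphi$ is continuous. It is sublinear because each term is sublinear and $Y_+$ is closed.

We claim that $6\varphi$ satisfies (3). Fix $z\ne0$. For $j\ge0$, put
$$t_j:=2^{-j}\|z\|,\qquad k_j:=\min\{k:\rho_k(z)\le t_j\}.$$
Choose $z_j\in Z_{k_j}$ with $\|z-z_j\|\le t_j$; in particular, $z_0=0$. For $j\ge1$, the vector $z_j-z_{j-1}$ lies in $Z_{k_j}$ and has norm at most $3t_j$. By (4), there is $d_j\in\Delta(z_j-z_{j-1})$ with $\|d_j\|\le3Mt_j$ and $d_j\le3t_ju_{k_j}$. Since the graph of $\Delta$ is a closed convex cone, $d:=\sum_jd_j$ belongs to $\Delta(z)$.

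For $k\ge1$, the inequality $k_j\ge k$ is equivalent to $t_j<\rho_{k-1}(z)$. The numbers $t_j$ with this property sum to at most $2\rho_{k-1}(z)$. Therefore, for every $J$,
$$\sum_{j=1}^Jt_ju_{k_j}=\sum_{k\ge1}\Big(\sum_{j\le J,\ k_j\ge k}t_j\Big)(u_k-u_{k-1})\le2\varphi(z).$$
It follows that $d\le6\varphi(z)$. ∎

The second result forces a selection to majorize a prescribed family of vectors. For a nonempty set $I$, let $E(I)$ denote either $c_0(I)$ or $\ell^\infty(I)$. Let $Z_{E,I}$ be the space of arrays of the form
$$z_{L,i}=\frac{v_{L,i}}L+s_{L,i}\quad(L\ge1,\ i\in I),\qquad v\in E(\mathbb N\times I),\quad s\in\ell^1(\mathbb N\times I).$$
Its norm is the infimum of $\|v\|_\infty+\|s\|_1$ over all such representations. As a quotient of $E(\mathbb N\times I)\oplus_1\ell^1(\mathbb N\times I)$ by a closed subspace, it is a Banach space. It is separable when $E=c_0$ and $I=\mathbb N$.

**Lemma 4.3.** *Suppose that $(Z_{E,I},Y)$ is reducible, and let $(y_i)_{i\in I}$ be a bounded family in $Y_+$. Then there is an even convex map $\chi:E(I)\to Y$, bounded on the unit ball, such that $\chi(0)=0$ and $\chi(e_i)\ge y_i$ for all $i$.*

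*Proof.* Since $Y_+$ is closed, pointed and nonzero, there are $e\in Y_+$ and $a\in Y_+^*$ with $\|a\|=a(e)=1$. On $Z:=Z_{E,I}$, define
$$\Delta(z):=\Big\{y\in Y_+:\ y+\frac{a(y)}L\,y_i\ge|z_{L,i}|\,y_i\ \text{ for all } L\ge1,\ i\in I\Big\}.$$
The graph is a closed convex cone, $\Delta$ is even, and $\Delta(0)=Y_+$. If $z$ is represented by $(v,s)$, then
$$\|v\|_\infty\,e+\sum_{L,i}|s_{L,i}|\,y_i\in\Delta(z).$$
Thus Corollary 3.5 provides a selection $\psi$, bounded by some $C$ on $B_Z$.

Fix an integer $L\ge\max\{1,2C\}$. Let $J:E(I)\to Z$ send $w$ to the array whose $L$-th row is $w/L$ and whose other rows vanish. Then $\|J\|\le1$ and $\|Je_i\|\le1/L$. By convexity, $\psi(Je_i)\le\psi(LJe_i)/L$, so
$$a(\psi(Je_i))\le C/L\le\tfrac12.$$
The inequality with index $(L,i)$ in the definition of $\Delta(Je_i)$ now gives $\psi(Je_i)\ge y_i/(2L)$. Take $\chi:=2L\,\psi\circ J$. ∎

For large index sets, we replace the averaging over signs by a transfinite choice of signs.

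**Proposition 4.4.** *If $Y_+$ is generating and $(Z_{\ell^\infty,I},Y)$ is reducible for every $I$, then $Y_+$ is solid.*

*Proof.* Enumerate the unit vectors of $Y_+^*$ as $(a_\xi)_{\xi<\gamma}$, where $\gamma$ is an ordinal. By (1), there is a bounded family $(y^\xi)$ in $Y_+$ with $a_\xi(y^\xi)\ge1$.

Let $I$ be the set of all maps $\sigma:\xi\to\mathbb N$ with $\xi<\gamma$. Put $y_\sigma:=y^\xi$ when $\sigma$ has domain $\xi$, and let $\chi:\ell^\infty(I)\to Y$ be given by Lemma 4.3. Each function $h_\xi:=a_\xi\circ\chi$ is real-valued, even, convex and bounded on the unit ball. It is therefore continuous and has a subgradient at every point.

We choose integers $n_\xi$ and signs $\varepsilon_\xi$ by transfinite recursion. Suppose that they have been chosen below $\xi$, and write $\sigma_\eta:=(n_\zeta)_{\zeta<\eta}\in I$ for $\eta\le\xi$. Let $w'_\xi\in\ell^\infty(I)$ take the value $\varepsilon_\eta$ at $\sigma_\eta$ for $\eta<\xi$, and vanish elsewhere. By (2), we can choose $\varepsilon_\xi$ so that $w_\xi:=w'_\xi+\varepsilon_\xi e_{\sigma_\xi}$ satisfies
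$$h_\xi(w_\xi)\ge h_\xi(e_{\sigma_\xi})\ge1.$$

Let $w_\xi^*$ be a subgradient of $h_\xi$ at $w_\xi$. For $n\in\mathbb N$, let $I_{\xi,n}$ consist of the maps in $I$ that extend $\sigma_\xi$ and take the value $n$ at $\xi$. These sets are pairwise disjoint, so
$$\sum_n\big\|w_\xi^*|_{\ell^\infty(I_{\xi,n})}\big\|\le\|w_\xi^*\|.$$
Choose $n_\xi$ so that the corresponding term is at most $1/2$. This completes the recursion.

Let $w$ take the value $\varepsilon_\eta$ at $\sigma_\eta$ for every $\eta<\gamma$, and vanish elsewhere. For each $\xi$, the vector $w-w_\xi$ has norm at most one and is supported in $I_{\xi,n_\xi}$. Hence
$$a_\xi(\chi(w))\ge h_\xi(w_\xi)+w_\xi^*(w-w_\xi)\ge\tfrac12.$$
As this holds for every unit vector of $Y_+^*$, we obtain $\chi(w)+\frac12B_Y\subset Y_+$. ∎

*Proof of Theorem 4.1.* For sufficiency, Lemma 3.3 shows that it is enough to find a sublinear penalty satisfying (3).

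In case (1), let $b_1,\dots,b_m$ be a basis of $Z$, and choose $d_j^\pm\in\Delta(\pm b_j)$. Since $Y_+$ is generating, some $u\in Y_+$ majorizes all the $d_j^\pm$. Take $\varphi(\sum_jz_jb_j):=(\sum_j|z_j|)u$. Case (2) is Proposition 4.2. In case (3), choose $u$ with $u+B_Y\subset Y_+$, and take $\varphi(z):=N\|z\|u$ with $N>\|\Delta\|$.

For necessity in (1), suppose that there is a unit vector $e\notin Y_+-Y_+$. On $Z=\mathbb R$, define
$$\Delta(z):=\{te+c:\ t\ge|z|,\ c\in Y_+\}.\tag{5}$$
If a sequence $t_me+c_m$ of this form converges, then $(t_m)$ is bounded, since otherwise $-e\in Y_+$. Hence the graph is closed. The process is even, and it is compatible because $-e\notin Y_+$. A selection $\psi$ as in Corollary 3.5 would satisfy $0\le\psi(1)=te+c$ with $t\ge1$. This gives $e\in Y_+-Y_+$, a contradiction.

In (2) and (3) we may therefore assume that $Y_+$ is generating. Necessity in (3) is then Proposition 4.4. For (2), let $(y_k)$ be bounded. By property (1) of Section 2, we may assume that $y_k\ge0$. Apply Lemma 4.3 with $E=c_0$ and $I=\mathbb N$. By Lemma 2.2, the sequence $u_k:=\mathbb E\,\chi(\sum_{i\le k}\varepsilon_ie_i)$ is a bounded increasing majorant of $(y_k)$.

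The necessity arguments use reducibility only for the programs of Proposition 3.4, which proves the final assertion. ∎

To interpret the middle condition, let $\alpha(Y)\in(0,\infty]$ be the infimum of all $r$ such that every finite subset of $B_Y$ has an upper bound of norm at most $r$. The monotone majorant property implies $\alpha(Y)<\infty$. Indeed, finite sets witnessing $\alpha(Y)=\infty$ could be listed in a single bounded sequence.

**Corollary 4.5.**

1. *A Banach lattice $Y$ forms a reducible pair with every separable $Z$ if and only if it is lattice isomorphic to an AM-space.*
2. *Let $Y$ be separable, and let $Y_+$ have a bounded base. Then $(Z,Y)$ is reducible for every separable $Z$ if and only if $Y_+$ is solid.*

*Proof.* (1) If $\alpha(Y)<\infty$, then $u_k:=|y_1|\vee\dots\vee|y_k|$ is bounded whenever $(y_k)$ is. So for lattices the monotone majorant property is equivalent to $\alpha(Y)<\infty$. The latter says that $Y$ is $\infty$-convex, which is equivalent to having an equivalent AM-norm [10, Section 1.d].

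(2) There is $a\in Y^*$ with $a(y)\ge\|y\|$ on $Y_+$, so bounded increasing sequences converge. Apply the monotone majorant property to a dense sequence in $B_Y$. The limit of the majorants dominates $B_Y$, and is therefore interior to $Y_+$. The converse follows from Theorem 4.1. ∎

**Example 4.6.** The space $c_0$ is an AM-space whose cone is not solid. Multiplier processes with values in $c_0$ can thus be replaced by sublinear penalties for every separable constraint space, but not for every constraint space.

The same holds for the compact self-adjoint operators on $\ell^2$ with the semidefinite order. Here the monotone majorant property holds because the positive part of the open unit ball of a $C^*$-algebra is upward directed [12, Theorem 1.4.2].

## 5. The Cost of Reduction under Finitely Many Constraints

Even when a process can be replaced, the penalty may have to be much larger. Let $\kappa(Y)\in[0,\infty]$ be the infimum of the constants $C$ with the following property: if $Z$ is finite-dimensional and a program has a multiplier process of norm at most $1$ at $y_0$, then it has a sublinear multiplier of norm at most $C$ at $y_0$.

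Define $\alpha_+(Y)$ in the same way as $\alpha(Y)$, using only finite subsets of $B_Y\cap Y_+$. For Banach lattices, $\alpha_+(Y)=\alpha(Y)$.

**Theorem 5.1.**

1. *We have $\frac12\alpha_+(Y)\le\kappa(Y)\le\alpha(Y)$.*
2. *The constant $\kappa(Y)$ is finite if and only if $Y_+^*$ has a bounded base.*
3. *For $1\le p\le2$ and the coordinatewise order,*
$$\tfrac12n^{1/p}\le\kappa(\ell_n^p)\le\tfrac12\big(n^{1/p}+1\big).$$

The upper bound in the first assertion is achieved by norm penalties $\|z\|u$. For lattices, general sublinear penalties therefore improve the worst case by a factor of at most $2$, whereas processes improve it by the factor $\alpha(Y)$. The third assertion shows that the constant $\frac12$ is optimal.

*Proof.* (1) Suppose that $\alpha(Y)<\infty$. Let $\|\Delta\|\le1$ and $\delta>0$. Choose a finite set $S\subset(1+\delta)B_Z$ whose convex hull contains $B_Z$, and vectors $d_s\in\Delta(s)$ of norm at most $(1+\delta)^2$. These vectors and $0$ have an upper bound $u$ with $\|u\|\le(1+\delta)^3\alpha(Y)$. The penalty $\|z\|u$ satisfies (3), so $\kappa(Y)\le\alpha(Y)$.

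For the lower bound, let $C>\kappa(Y)$, and let $y_1,\dots,y_n$ be nonzero elements of $B_Y\cap Y_+$. Let $Z$ be the space of symmetric real $n\times n$ matrices. Using fractional vertex covers, define
$$T(z):=\{t\in\mathbb R^n_+:\ t_i+t_j\ge|z_{ij}|\text{ for all } i,j\},\qquad \|z\|:=\min_{t\in T(z)}\sum_it_i,$$
$$\Delta(z):=\Big\{\sum_it_iy_i:\ t\in T(z)\Big\}+Y_+.$$
Some $a\in Y_+^*$ is strictly positive on all the $y_i$. It bounds the coefficients $t$ along convergent sequences, so the graph of $\Delta$ is closed. The process is even and compatible, and $\|\Delta\|\le1$. By Proposition 3.4 and symmetrization, it has an even sublinear selection $\psi$ with $\|\psi\|\le C$.

Let $e_{ij}=e_{ji}$ have entries $1$ at $(i,j)$ and $(j,i)$, and $0$ elsewhere. For $i<j$, we have $\psi(e_{ij})\ge t_iy_i+t_jy_j$ for some $t_i,t_j\ge0$ with $t_i+t_j\ge1$. Also $\psi(e_{ii})\ge y_i/2$. Hence there are numbers $\theta_{ij}\ge0$ with
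$$\theta_{ij}+\theta_{ji}=1,\qquad \psi(e_{ij})\ge\theta_{ij}y_i\qquad\text{for all } i,j.$$

For fixed $j$, every matrix $\sum_i\varepsilon_ie_{ij}$ has norm at most one, since it is covered by the $j$-th unit vector. By Lemma 2.2, the vector $u_j:=\mathbb E\,\psi(\sum_i\varepsilon_ie_{ij})$ satisfies
$$\|u_j\|\le C,\qquad u_j\ge\theta_{ij}y_i\quad\text{for all } i.$$

The matrix $(\theta_{ij}-\frac12)$ is skew-symmetric, so the associated zero-sum game has value zero. Thus there is a probability vector $(\tau_j)$ with $\sum_j\theta_{ij}\tau_j\ge\frac12$ for all $i$. The vector $2\sum_j\tau_ju_j$ majorizes every $y_i$ and has norm at most $2C$. Therefore $\alpha_+(Y)\le2\kappa(Y)$.

(2) If $\kappa(Y)<\infty$, then $Y_+$ is generating, because the process (5) has norm at most one. With $\lambda$ as in Section 2, we get $\alpha(Y)\le\lambda\alpha_+(Y)\le2\lambda\kappa(Y)$. Thus $\kappa(Y)$ is finite exactly when $\alpha(Y)$ is.

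The remaining duality is classical, and we recall its proof. By separating the origin from the convex hull of the unit vectors of $Y_+^*$, one sees that this cone has a bounded base exactly when there is $\beta$ such that
$$\sum_i\|a_i\|\le\beta\Big\|\sum_ia_i\Big\|\qquad\text{for all finite families }(a_i)\text{ in }Y_+^*.\tag{6}$$
If $\alpha(Y)<\infty$, evaluate $\sum_ia_i$ at an upper bound of almost norming vectors for the $a_i$. This gives (6).

Conversely, assume (6), and let $y_1,\dots,y_n\in B_Y$. Then $(y_i)_i$ lies in the closure of the convex set
$$\{(u-c_i)_i:\ \|u\|\le\beta,\ c_i\in Y_+\}\subset Y^n.$$
Otherwise, separation would give $a_i\in Y_+^*$ with $\sum_ia_i(y_i)>\beta\|\sum_ia_i\|$. Hence $y_i\le u+y_i'$ for all $i$, with $\|u\|\le\beta$ and $\|y_i'\|\le\frac12$. Iterating and summing yields an upper bound of norm at most $2\beta$.

(3) The lower bound follows from $\alpha_+(\ell_n^p)=n^{1/p}$. For the upper bound, let $\|\Delta\|\le1$ and put
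$$D(z):=(\Delta(z)+\mathbb R_+^n)\cap\mathbb R_+^n,\qquad \varphi_i(z):=\tfrac12\inf_{y\in D(z)}\big(y_i+\|y\|_2\big).$$
The graph of $D$ is a convex cone, so $\varphi=(\varphi_i)$ is a sublinear penalty. Taking positive parts shows that $D(z)$ contains some $y$ with $\|y\|_2\le\|y\|_p\le\|z\|$. Hence $\|\varphi\|\le\frac12(1+n^{1/p})$.

Let $a\ge0$ with $\|a\|_2=1$, and let $h:=\inf_{y\in D(z)}\langle a,y\rangle$. Since $\|2\langle a,y\rangle a-y\|_2=\|y\|_2$, we have Buzano's inequality
$$\langle a,y\rangle a_i\le\tfrac12\big(y_i+\|y\|_2\big).$$
Therefore $\varphi_i(z)\ge ha_i$, and so $\langle a,\varphi(z)\rangle\ge h$. As $D(z)$ is convex and upward closed, separation gives $\varphi(z)\in\operatorname{cl}D(z)$. For every $\delta>0$, the penalty $\varphi(z)+\delta\|z\|(1,\dots,1)$ then satisfies (3). ∎

**Example 5.2.** The four conditions in Section 1.1 are distinct. The cone of $\ell^2$ is generating, but $\alpha(\ell^2)=\infty$. The cone of $c_0$ has the monotone majorant property, but is not solid.

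To separate the two middle conditions, give $Y=\mathbb R\times c_0$ the maximum norm and the cone
$$Y_+:=\{(t,x):\ x\ge0,\ t\ge\|x\|_\infty\}.$$
A finite family $(t_j,x_j)$ in $B_Y$ is majorized by $(3,\bigvee_j|x_j|)$. Thus $\alpha(Y)\le3$, and $Y_+^*$ has a bounded base. However, $Y_+$ has a bounded base and is not solid. By Corollary 4.5 and Theorem 4.1, it lacks the monotone majorant property.

## 6. An Application to Programs with Values in $L^p$

By Corollary 4.5, processes are needed for $L^p$-valued objectives and some separable constraint space. We now show that this already happens for familiar constraint spaces.

Recall that an operator $T$ on $Z$ is *$s$-summing* if there is $C$ such that
$$\sum_j\|Tz_j\|^s\le C^s\sup_{z^*\in B_{Z^*}}\sum_j|z^*(z_j)|^s$$
for all finite families $(z_j)$. The least such $C$ is denoted by $\pi_s(T)$. The space $Z$ *satisfies Grothendieck's theorem* if every bounded operator $Z\to\ell^2$ is $1$-summing.

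**Theorem 6.1.** *Let $1\le p<\infty$, and let $Y=L^p(\mu)$ be infinite-dimensional, with its usual order. If $(Z,Y)$ is reducible, then $Z$ satisfies Grothendieck's theorem.*

*Proof.* Let $K_n<\infty$ be the supremum of $\pi_{4/3}(T)$ over all operators $T:Z\to\ell_n^2$ with $\|T\|\le1$. We first show that $(K_n)$ is bounded. Otherwise, for each $m\ge1$ there are $n_m$ and $T_m:Z\to\ell^2_{n_m}$ with
$$K_{n_m}\ge m\,16^m,\qquad\|T_m\|\le1,\qquad\pi_{4/3}(T_m)\ge\tfrac12K_{n_m}.$$

*The process.* Give $D_m:=\{-1,1\}^{n_m}$ the uniform probability. Identify $\ell^p$, as a Banach lattice, with the $\ell^p$-sum of $\mathbb R$ and the spaces $L^p(D_m)$. Let $\Delta(z)$ consist of all $(t,y_1,y_2,\dots)\in\ell^p_+$ such that
$$|\langle\varepsilon,T_mz\rangle|\le2^m\,y_m(\varepsilon)^{1/4}\,t^{3/4}\qquad(m\ge1,\ \varepsilon\in D_m).$$
Its graph is a closed convex cone, it is even, and $\Delta(0)=\ell_+^p$. By Khintchine's inequality, the choice $t=1$ and $y_m(\varepsilon)=16^{-m}\langle\varepsilon,T_mz\rangle^4$ defines an element of $\ell^p$. So $\Delta(z)\ne\varnothing$.

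Integration against a disjoint sequence of positive unit vectors in the conjugate Lebesgue space gives a bounded operator $S:Y\to\ell^p$ with $S(Y_+)=\ell_+^p$. For instance, one may use normalized indicators of disjoint sets of finite positive measure. Apply Corollary 3.5 to the process $z\mapsto Y_+\cap S^{-1}(\Delta(z))$ and compose with $S$. This yields an even convex selection $\psi$ of $\Delta$, with $\psi(0)=0$, bounded by some $C\ge1$ on $B_Z$.

As $s\downarrow0$, the vectors $\psi(sz)/s\in\Delta(z)$ decrease and remain positive. They therefore converge in $\ell^p$. The limit is an even sublinear selection of $\Delta$ with norm at most $C$, and its coordinates are seminorms.

Fix $m$, and write $q_\varepsilon$ for the coordinates indexed by $\varepsilon\in D_m$. Then
$$\mathbb E\,q_\varepsilon(z)\le C\|z\|,\qquad|\langle\varepsilon,T_mz\rangle|\le2^mq_\varepsilon(z)^{1/4}(C\|z\|)^{3/4}.$$

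*The splitting.* Put $A:=2^mC$ and $r:=(8A)^3$. Since $x^{1/4}t^{3/4}\le r^{-3}x+rt$ for $x,t\ge0$,
$$|\langle\varepsilon,T_mz\rangle|\le2^mr^{-3}q_\varepsilon(z)+Ar\|z\|.$$
Apply the Hahn–Banach theorem to the diagonal of $Z\times Z$. We obtain linear functionals $b_\varepsilon$ and $c_\varepsilon$ with
$$\langle\varepsilon,T_mz\rangle=b_\varepsilon(z)+c_\varepsilon(z),\qquad|b_\varepsilon|\le2^mr^{-3}q_\varepsilon,\qquad\|c_\varepsilon\|\le Ar.$$

Regard $b(z)$ and $c(z)$ as functions on $D_m$. Using $\mathbb E\langle\varepsilon,x\rangle^4\le3\|x\|_2^4$, we have for $z\in B_Z$
$$\|b(z)\|_{L^1}\le Ar^{-3},\qquad\|b(z)\|_{L^4}\le3^{1/4}+Ar\le2Ar.$$
Hölder's inequality gives
$$\|b(z)\|_{L^2}\le\|b(z)\|_{L^1}^{1/3}\,\|b(z)\|_{L^4}^{2/3}\le2Ar^{-1/3}=\tfrac14.$$

Define $Rh:=\mathbb E[h(\varepsilon)\varepsilon]\in\ell^2_{n_m}$. This operator has norm $1$ on $L^2(D_m)$. By duality, it has norm at most $3^{1/4}<2$ on $L^{4/3}(D_m)$. We have $T_m=Rb+Rc$ and $\|Rb\|\le\frac14$. Moreover,
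$$\sum_j\|Rc(z_j)\|^{4/3}\le2^{4/3}\,\mathbb E\sum_j|c_\varepsilon(z_j)|^{4/3},$$
so $\pi_{4/3}(Rc)\le2Ar$. Consequently,
$$\tfrac12K_{n_m}\le\pi_{4/3}(T_m)\le\tfrac14K_{n_m}+2Ar.$$
This gives $K_{n_m}\le8Ar=(8C)^416^m$, which is false for large $m$.

*Conclusion.* Since $(K_n)$ is bounded, every bounded operator $Z\to\ell^2$ is $4/3$-summing, and hence $2$-summing. Maurey's extrapolation theorem [6, Theorem 3.17] states that if all $2$-summing operators $Z\to\ell^2$ are $s$-summing for some $s\in(1,2)$, then all $2$-summing operators on $Z$ are $1$-summing. The result follows. ∎

**Corollary 6.2.** *Let $Y$ be as in Theorem 6.1, and let $Z$ be infinite-dimensional with an unconditional basis. Then $(Z,Y)$ is reducible if and only if $Z$ is isomorphic to $\ell^1$.*

*Proof.* By Lindenstrauss and Pełczyński [9, Theorem 4.2], an infinite-dimensional space with an unconditional basis that satisfies Grothendieck's theorem is isomorphic to $\ell^1$.

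Conversely, reducibility is unchanged by an equivalent renorming of $Z$, so let $Z=\ell^1$. Given $\Delta\in P(Z,Y)$, choose bounded sequences $d_i\in\Delta(e_i)$ and $d_i'\in\Delta(-e_i)$. The sublinear penalty
$$\varphi(z):=\sum_i|z_i|\,\big(|d_i|+|d_i'|\big)$$
majorizes $\sum_i(z_i^+d_i+z_i^-d_i')\in\Delta(z)$, so it satisfies (3). ∎

**Example 6.3.** Let $Z=Y=\ell^2$ with the coordinatewise order, which is the setting of [7, Example 3.9]. The proof of Theorem 6.1 uses only the programs of Proposition 3.4. Hence there is a program with continuous linear data on a closed set, whose value map is Lipschitzian at $0$, and whose minimal point $0$ has a multiplier process. No linear operator, sublinear penalty or convex penalty is a multiplier at that point.

For general $Z$, we do not know a condition that is both necessary and sufficient for the reducibility of $(Z,\ell^p)$.
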